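# Limits of Planar and Block Pivoting in the Iterative Computation of Negative Curvature Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several Newton–Krylov methods, including the grossone-based method of De Leone, Fasano, Roma and Sergeyev, obtain a negative curvature direction from an unshifted block factorization of the Lanczos matrix $T$. We determine, in exact arithmetic and up to absolute constants, the fraction of the smallest eigenvalue of $T$ that such directions can guarantee. Let the pivots have order at most $w\ge 2$, and let $T$ have condition number at most $\kappa$. If the pivots follow the conjugate gradient order, the best direction from one pivot guarantees a fraction $\Theta(\min\{1,w^4/\kappa^2\})$. Adding nonpositive curvature directions from two pivots raises this to $\Theta(\min\{1,w^2/\kappa\})$, and adding more of them does not improve the order. For $w=2$, the order $1/\kappa$ is reached in one pass, with four additional vectors and no parameters. If the pivots may be reordered with knowledge of $T$, the fraction is $1-\Theta(1/w)$ and at least $3-2\sqrt2$, whatever the conditioning.

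## 1 Introduction

We are concerned with the minimization of a smooth nonconvex function $f$ of many variables by truncated Newton methods. To reach second-order critical points, these methods need directions whose curvature is comparable with the smallest eigenvalue of the Hessian [2]. A Ritz vector serves this purpose, but forming it requires storing the Lanczos vectors [3] or generating them twice [4].

A cheaper option is to use the factorization of the Lanczos matrix $T$ that the linear solver computes implicitly. Fasano and Roma [5] do so with a planar conjugate gradient (CG) method, which uses pivots of order one and two. De Leone, Fasano, Roma and Sergeyev [1] simplify the construction by means of the numeral grossone, and store only two vectors. More recent proposals rely on SYMMBK [6] and on MINRES [7].

The usual guarantee comes from Moré and Sorensen [2, Lemma 4.3]: a factorization $T=WBW^T$ yields at least the fraction $\operatorname{cond}(W)^{-2}$ of the smallest eigenvalue. Given the stability of Bunch's pivoting rule [9,10], one expects the order $\operatorname{cond}(T)^{-2}$ from planar pivots, and we do not regard that guarantee as new. To our knowledge, it was not known whether another scaling, another selection rule, larger pivots or a combination of pivots could do better.

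We answer these questions for unshifted factorizations in exact arithmetic. For pivots of order at most $w\ge2$ and $\operatorname{cond}(T)\le\kappa$, our conclusions with respect to [1] are the following.

- In the CG order, the best direction from one pivot has worst-case fraction $\Theta(\min\{1,w^4/\kappa^2\})$. This class contains the directions of [1], under any rescaling of the pivots.
- Sums of nonpositive curvature directions from two pivots attain $\Theta(\min\{1,w^2/\kappa\})$. Sums from arbitrarily many pivots attain the same order. A constant fraction thus requires pivots of order $\Omega(\sqrt\kappa)$.
- For no fixed $w$ can such sums satisfy the Moré–Sorensen conditions on all bounded sequences of Hessians. Some hypothesis like the uniform nonsingularity assumed in [1] is therefore necessary.
- The obstruction is the order of elimination. With the best order for each $T$, the worst-case fraction is $1-\Theta(1/w)$, with no assumption on $\kappa$.

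These limits do not apply to methods that form Ritz vectors [3,4], or that shift the Hessian by a target curvature [8].

Section 2 fixes the setting, and Sect. 3 describes the directions that a factorization can produce. Section 4 contains the limiting examples, and Sect. 5 the constructions that match them. Section 6 treats free pivot orders, and Sect. 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{cond}(T)=\|T\|\|T^{-1}\|$, and $e_k$ is the $k$th unit vector. We write $[k,l]$ for an interval of integers, and $T_S$ for the principal submatrix on the index set $S$.

## 2 Negative Curvature Directions and the Lanczos Matrix

The requirement of [1,2] on the directions $d_j$ at the iterates $x_j$ is as follows.

**Assumption 2.1** The sequence $\{d_j\}$ is bounded, and

(a) $\nabla f(x_j)^Td_j\le0$ and $d_j^T\nabla^2f(x_j)d_j\le0$;

(b) $d_j^T\nabla^2f(x_j)d_j\to0$ implies $\min\{0,\lambda_{\min}(\nabla^2f(x_j))\}\to0$.

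Fix an iterate, with Hessian $A$ and nonzero gradient. The Lanczos process started from the gradient gives $T=R^TAR$, where $R$ has orthonormal columns $q_1,\dots,q_n$. After changing the signs of some columns, $T$ is tridiagonal with diagonal entries $a_k$ and off-diagonal entries $-b_k<0$. We call such a matrix a *Jacobi matrix*. Every Jacobi matrix occurs, as one sees by taking $A=T$ and the gradient $e_1$.

As in [1], we have in mind a complete run, so that $T$ and $A$ have the same eigenvalues. Our bounds are stated for $T$. For a truncated run, they refer to the smallest Ritz value and to the condition number of the truncated matrix.

We identify $d$ with $Rd$, and set
$$Q(d)=d^TTd,\qquad \rho(d)=Q(d)/\|d\|^2,\qquad \varepsilon=-\lambda_{\min}(T).$$
We always assume $\varepsilon>0$. The *fraction* of $d\ne0$ is $-\rho(d)/\varepsilon$, which is at most one. Unit directions with suitable signs satisfy Assumption 2.1 if their fractions have a positive lower bound.

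## 3 The Directions a Factorization Can Produce

For an interval $J=[k,l]$, define
$$E(J)=\{d\in\mathbb R^n:\ (Td)_i=0\text{ for }i<k,\quad d_i=0\text{ for }i>l\},$$
ignoring indices outside $[1,n]$. These spaces grow with $J$. The spaces of disjoint intervals are $T$-conjugate, and
$$T\,E([k,l])\subseteq E([k-1,l+1]).\tag{1}$$

Suppose that $T=LBL^T$, where $L$ is nonsingular and block lower triangular, and $B$ is block diagonal. If $z$ is supported on one block $J$ and $L^Td=z$, then $Td=LBz$, and so $d\in E(J)$. If $B$ is nonsingular, every vector of $E(J)$ arises in this way. The definition of $E(J)$ also makes sense at a breakdown, when a pivot is singular.

**Definition 3.1** For $1\le s\le\infty$, let $\mathcal D_{s,w}(T)$ consist of the nonzero sums of at most $s$ vectors $d_i\in E(J_i)$ with $Q(d_i)\le0$. Here the $J_i$ are pairwise disjoint intervals with at most $w$ elements. Set
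$$\theta_{s,w}(\kappa)=\inf_T\ \sup_{d\in\mathcal D_{s,w}(T)}\frac{\rho(d)}{\lambda_{\min}(T)},$$
where $T$ ranges over Jacobi matrices of all orders with $\lambda_{\min}(T)<0$ and $\operatorname{cond}(T)\le\kappa$.

The factorization in [1, Eq. (28)] has the above form with $w=2$, so the directions of [1, Proposition 5.1] belong to $\mathcal D_{1,2}$. CG directions and MINRES residuals lie in the spaces $E([k,k])$. If the pivots of a planar or SYMMBK factorization are diagonalized, every nonzero combination of the resulting negative conjugate directions belongs to $\mathcal D_{\infty,2}$. The supremum allows the pivots and the coefficients to be chosen with full knowledge of $T$.

**Lemma 3.1** *If $T$ is nonsingular and has exactly one negative eigenvalue, then $\mathcal D_{\infty,w}(T)=\mathcal D_{1,w}(T)$.*

*Proof* The summands are conjugate, so $Q\le0$ on their span. This span meets the positive spectral subspace only at zero, and hence has dimension at most one. □

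## 4 The Limiting Examples

We begin with two small cases.

**Observation 4.1** Let $n=2$, $a_1=-a_2=\delta>0$ and $b_1=1$, so that $\operatorname{cond}(T)=1$. No breakdown occurs, and the rule of [1] with the exact breakdown test returns $d=\pm(1/\delta,1)^T$, for which $\rho(d)=-\delta$. As $\delta\to0$, these directions are unbounded, and after normalization they violate (b). By Lemma 3.1, the same example gives $\theta_{\infty,1}(\kappa)=0$. Planar pivots are thus needed also when no pivot vanishes.

**Observation 4.2** Let $A$ be any Hessian with smallest eigenvalue $-\varepsilon$ and with positive eigenvalues $m$ and $\Lambda\ge4\max\{\varepsilon,m\}$. Consider the Jacobi matrix with
$$(a_1,a_2,a_3)=\left(0,\ \tfrac\Lambda2-\varepsilon+m,\ \tfrac\Lambda2\right),\qquad b_1^2=2\varepsilon m,\qquad b_2^2=\left(\tfrac\Lambda2+\varepsilon\right)\left(\tfrac\Lambda2-m\right).$$
Its eigenvalues are $-\varepsilon,m,\Lambda$, so it is the Lanczos matrix of $A$ for some gradient in the span of three eigenvectors. On $E([1,2])$ we have $Q(d)\ge-b_1^2d_1^2/a_2$. On $E([2,3])$ we have $d_2=0$ and $Q(d)\ge0$. By Lemma 3.1, every direction of $\mathcal D_{\infty,2}$ has fraction at most $8m/\Lambda$.

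For general $w\ge2$, put $\ell=5w$. Let $\mathcal L$ be the Laplacian of a path with $\ell$ vertices, so that $x^T\mathcal Lx=\sum_{i<\ell}(x_{i+1}-x_i)^2$. Its eigenvalues are
$$\mu_j=4\sin^2\frac{j\pi}{2\ell}\ge\frac{4j^2}{\ell^2},\qquad 0\le j<\ell.$$
The squared first components of its unit eigenvectors are $\omega_0=1/\ell$ and $\omega_j=(2/\ell)\cos^2(j\pi/2\ell)$ for $j\ge1$. We use the Jacobi matrices
$$T=\begin{pmatrix}0&-\beta e_1^T\\-\beta e_1&\mathcal L-\mu I\end{pmatrix},\qquad 0<\beta\le1,\qquad \frac1{4\ell^2}\le\mu\le\mu_1,\tag{2}$$
with rows numbered $0,\dots,\ell$. They satisfy $\|T\|\le5$ and $\lambda_{\min}(T)\le-\mu$.

**Lemma 4.1** *Let $T$ be as in (2), let $|J|\le w$, and let $d\in E(J)$. Then $Q(d)\ge-2\mu\beta^2\ell^3\|d\|^2$. In particular, a nonzero $d$ has fraction at most $2\beta^2\ell^3$.*

*Proof* Write $d=(d_0,x)$, $G=x^T\mathcal Lx$ and $J=[k,l]\subseteq[0,\ell]$. Then
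$$Q(d)=-2\beta d_0x_1+G-\mu\|x\|^2,\qquad \mu\le\frac{\pi^2}{25w^2}\le\frac1{2w^2}.$$

If $k=0$, then $x_i=0$ for $i\ge w$. The Cauchy–Schwarz inequality gives $x_i^2\le wG$ and $\|x\|^2\le w^2G$. Hence
$$Q(d)\ge G/2-2\beta|d_0|\sqrt{wG}\ge-2\beta^2wd_0^2,$$
and the claim follows from $w\le\mu\ell^3$.

If $k\ge1$, write $\mu=2-2\cos\vartheta$ with $0<\vartheta<\pi$. The equations $(Td)_i=0$ for $i<k$ give
$$x_i=-\beta d_0\,\frac{\sin((i-1)\vartheta)}{\sin\vartheta},\qquad 1\le i\le k.$$
Thus $x_1=0$, and $|x_i|\le\beta\ell|d_0|$ for $i\le k$. For $i\in J$ we have $x_i^2\le2x_k^2+2wG$. Therefore
$$\|x\|^2\le(\ell+2w)\beta^2\ell^2d_0^2+2w^2G,$$
which yields $Q(d)=G-\mu\|x\|^2\ge-2\mu\beta^2\ell^3d_0^2$. □

It remains to see how small $\beta$ can be for a given condition number. The two exponents come from two choices of $\mu$. For small $\mu$, the eigenvalue of $T$ nearest to zero is quadratic in $\beta$. For $\mu=\mu_1$, it is linear in $\beta$.

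**Proposition 4.1** *For $w\ge2$ and $\kappa\ge1$,*
$$\theta_{\infty,w}(\kappa)\le\frac{500w^2}{\kappa},\qquad \theta_{1,w}(\kappa)\le\left(\frac{500w^2}{\kappa}\right)^2.$$

*Proof* Fractions are at most one, so we may assume $\kappa\ge500w^2=20\ell^2$. The eigenvalues of $T$ strictly interlace those of $\mathcal L-\mu I$. Taking a Schur complement, we see that each eigenvalue $\lambda$ of $T$ satisfies
$$\lambda=-\beta^2F(\mu+\lambda),\qquad F(z)=\sum_{j=0}^{\ell-1}\frac{\omega_j}{\mu_j-z}.\tag{3}$$

(I) Take $\mu=1/(4\ell^2)$ and $\beta^2=5/(\ell\kappa)$, so that $\beta^2\ell\le\mu$. For $0<z<2\mu$,
$$F(z)\le-2\ell+2\ell\sum_{j\ge1}\frac1{4j^2-1}=-\ell.$$
By (3), any eigenvalue in $(-\mu,\mu)$ is at least $\beta^2\ell$. By interlacing, the smallest eigenvalue is below $-\mu$ and all others are above $-\mu$. All others are therefore at least $5/\kappa$.

So $T$ has exactly one negative eigenvalue, and $\operatorname{cond}(T)\le\kappa$. Lemmas 3.1 and 4.1 bound every fraction in $\mathcal D_{\infty,w}$ by $10\ell^2/\kappa=250w^2/\kappa$.

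(II) Take $\mu=\mu_1$ and $\beta^2=\gamma^2\ell$, where $\gamma=10/\kappa\le1/(2\ell^2)$. Suppose that an eigenvalue satisfies $|\lambda|\le\gamma/2$. Then $\lambda\ne0$ by interlacing, and $z=\mu_1+\lambda$ lies between $\mu_1/2$ and $3\mu_1/2$.

The term $j=0$ of $F(z)$ lies between $-\ell/2$ and $0$. Since $\mu_2\ge3\mu_1$, the terms $j\ge2$ are positive, with sum at most
$$\frac2\ell\sum_{j\ge2}\frac2{\mu_j}\le\ell\sum_{j\ge2}j^{-2}\le\ell.$$
Hence $F(z)=-\omega_1/\lambda+F_0$ with $|F_0|\le\ell$. As $\omega_1\ge1/\ell$, equation (3) gives
$$\gamma^2\le\beta^2\omega_1=\lambda^2+\beta^2F_0\lambda\le\frac{\gamma^2}4+\frac{\gamma^3\ell^2}2\le\frac{\gamma^2}2,$$
a contradiction. Thus $\operatorname{cond}(T)\le10/\gamma=\kappa$. Lemma 4.1 bounds every fraction in $\mathcal D_{1,w}$ by $200\ell^4/\kappa^2\le(500w^2/\kappa)^2$. □

Letting $\kappa\to\infty$ in case (I), we obtain the following.

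**Corollary 4.1** *For every $w\ge2$ there is a bounded sequence of nonsingular Jacobi matrices $T_j$ of order $5w+1$, with $\lambda_{\min}(T_j)\le-1/(100w^2)$, such that $d_j^TT_jd_j\to0$ for every bounded sequence $d_j\in\mathcal D_{\infty,w}(T_j)$. With Hessians $T_j$ and gradients parallel to $e_1$, no such sequence satisfies Assumption 2.1.*

## 5 Our Proposal

We now construct directions that match Proposition 4.1. In this section we scale $T$ so that $\|T\|=1$, and put $m=1/\kappa$. Every eigenvalue has modulus at least $m$, and $m\le\varepsilon\le1$.

Set $\psi_0=0$, $\psi_1=1$ and $b_0=b_n=1$, and define
$$b_k\psi_{k+1}=a_k\psi_k-b_{k-1}\psi_{k-1},\qquad p_k=(\psi_1,\dots,\psi_k,0,\dots,0)^T.$$
The vector $p_k$ spans $E([k,k])$, and is parallel to the $k$th CG direction whenever the latter exists. With $e_{n+1}=0$,
$$Tp_k=b_k(\psi_{k+1}e_k-\psi_ke_{k+1}),\qquad Q(p_k)=b_k\psi_k\psi_{k+1}.\tag{4}$$

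Let $k_1<\dots<k_\nu$ be the indices $k\in[1,n]$ with $\psi_k\ne0$ and $\psi_k\psi_{k+1}\le0$. The number $\psi_{k+1}$ is a positive multiple of the $k$th leading minor of $T$. By the Sturm sequence property [12], $\nu$ is the number of negative eigenvalues of $T$. Put
$$u_j=p_{k_j}-p_{k_{j-1}},\qquad 1\le j\le\nu,$$
where $k_0=0$ and $p_0=0$. These nonzero vectors are supported on the disjoint intervals $[k_{j-1}+1,k_j]$. They are the nodal pieces of classical oscillation theory. The subtraction removes the initial part common to two CG directions, which may dominate their norms.

**Lemma 5.1** *We have $Q\le0$ on $V=\operatorname{span}\{u_1,\dots,u_\nu\}$. Moreover, $V$ contains a vector $x=v+x_+$, where $v$ is a unit eigenvector for $-\varepsilon$ and $x_+$ lies in the positive spectral subspace. This vector satisfies*
$$\|x\|^2\le2\varepsilon/m,\qquad \|Tx\|^2\ge\varepsilon m\|x\|^2.$$

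*Proof* The space $V$ is spanned by the conjugate vectors $p_{k_j}$, so $Q\le0$ on $V$ by (4). The projection of $V$ to the negative spectral subspace is therefore injective. Both spaces have dimension $\nu$, so the projection is onto, and $x$ exists.

From $Q(x)\le0$ we get $m\|x_+\|^2\le\varepsilon$, which gives the first inequality. Also $x^T(T+\varepsilon I)(T-mI)x\ge0$, so
$$\|Tx\|^2\ge\varepsilon m\|x\|^2-(\varepsilon-m)Q(x)\ge\varepsilon m\|x\|^2.\qquad\square$$

### 5.1 Planar Pivots

**Proposition 5.1** *For $\kappa\ge1$, we have $\theta_{1,2}(\kappa)\ge1/(8\kappa^2)$ and $\theta_{2,2}(\kappa)\ge1/(48\kappa)$.*

*Proof* Suppose that $Q(u)\le0$ and $t=(Tu)_i\ne0$. Since $a_i\le1$ and $|t|\le\|u\|$,
$$Q(u-te_i)\le-t^2,\qquad \rho(u-te_i)\le-\frac{t^2}{4\|u\|^2}.\tag{5}$$
Note also that
$$p_k,\ e_i\in E([i-1,i])\qquad\text{for }i\in\{k,k+1\}.\tag{6}$$

First take $u=p_{k_1}$. By (4), $Tu$ has at most two nonzero entries, so one of them satisfies $t^2\ge m^2\|u\|^2/2$. Now (5), (6) and $\varepsilon\le1$ give the first bound.

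For the second bound, write the vector of Lemma 5.1 as $x=\sum c_ju_j$. Each row of $T$ meets at most three of the supports, so
$$\varepsilon m\sum_jc_j^2\|u_j\|^2\le\|Tx\|^2\le3\sum_jc_j^2\|Tu_j\|^2.$$
Each $Tu_j$ has at most four nonzero entries. Hence some $t=(Tu_j)_i$ satisfies $t^2\ge\varepsilon m\|u_j\|^2/12$. By (5), the direction $d=u_j-te_i$ has fraction at least $m/48$.

It remains to show that $d\in\mathcal D_{2,2}$. For $j=1$ this follows from (6). For $j>1$, put $k'=k_{j-1}$ and $k=k_j$. There are three cases.

(I) If $i=k=k'+1$, then $d$ is a multiple of $e_k\in E([k-1,k])$.

(II) If $i\in\{k,k+1\}$ and $i>k'+1$, then $t=(Tp_k)_i$ and $d=(p_k-te_i)-p_{k'}$. The two terms belong to the spaces of the disjoint intervals $[i-1,i]$ and $[k',k']$.

(III) If $i\in\{k',k'+1\}$ and $i<k$, then $-t=(Tp_{k'})_i$ and $d=p_k-(p_{k'}+te_i)$. The disjoint intervals are $[k,k]$ and $[i-1,i]$.

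In (II) and (III), both terms have nonpositive curvature by (4) and (5). □

**Observation 5.1** The second bound can be attained in one pass. Accumulate $\sum\psi_iq_i$, restarting the sum after each index $k_j$. When a sum is complete, minimize $\rho$ on each space $\operatorname{span}\{u_j,e_i\}$ with $i\in\{k_{j-1},k_{j-1}+1,k_j,k_j+1\}\cap[1,n]$, and keep the best result. Besides the vectors of the Lanczos recurrence, this needs four vectors: the running sum, $q_{k_{j-1}}$, $q_{k_{j-1}+1}$ and the best direction so far. The rule uses no threshold and no estimate of $\|T\|$, $\varepsilon$ or $\kappa$, and it never divides by a pivot.

### 5.2 Larger Pivots

We need two classical tools. The first is the ground state representation, used as in IMS localization [13,14]. Since the off-diagonal entries of $T$ are negative, the unit eigenvector $v$ for $-\varepsilon$ can be taken positive. Write $\chi v$ for the entrywise product of a sequence $\chi$ with $v$. Substituting $(T+\varepsilon I)v=0$ for the diagonal entries gives
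$$Q(\chi v)+\varepsilon\|\chi v\|^2=\mathcal E(\chi):=\sum_{k<n}b_kv_kv_{k+1}(\chi_{k+1}-\chi_k)^2.\tag{7}$$

**Lemma 5.2** *If $\varepsilon\ge20/w^2$, then some $d\in\mathcal D_{1,w}$ has fraction at least $1/2$.*

*Proof* Let $\chi_k=\sin(\pi k/w)$ for $0<k<w$, and $\chi_k=0$ for all other integers $k$. Then $\sum(\chi_{k+1}-\chi_k)^2\le(\pi/w)^2\sum\chi_k^2$. Sum (7) over all integer translates of $\chi$, and use $\sum_{k<n}b_kv_kv_{k+1}\le1$. Some translate gives a nonzero $d=\chi v$ with
$$\rho(d)\le-\varepsilon+\pi^2/w^2\le-\varepsilon/2.$$
This vector is supported on an interval $[k+1,k+w-1]$, so it lies in $E([k,k+w-1])$. □

The second tool is the Dirichlet kernel, that is, a normalized Chebyshev polynomial of the fourth kind. For $w\ge7$, put $r=\lfloor(w-1)/6\rfloor$ and $N=2r+1$, so that $w/4\le N\le w/2$. Define
$$P(t)=\prod_{j=1}^r\left(1-\frac t{t_j}\right),\qquad t_j=\sin^2\frac{j\pi}N,\qquad h(t)=t\,(1-P(t)^2).$$
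Then $P(\sin^2\varphi)=\sin(N\varphi)/(N\sin\varphi)$.

**Lemma 5.3** *Let $w\ge7$ and $\varepsilon<20/w^2$. Then*
$$\|P(T)\|\le8,\qquad h(T)\succeq\frac{w^2m^2}{160}I,\qquad h(-\varepsilon)\ge\frac{w^2\varepsilon^2}{80}.$$

*Proof* We have $t_j\ge4j^2/N^2$ and $1/t_1\ge N^2/\pi^2\ge w^2/160$. If $0\le t\le t_1$, then $0\le P(t)\le1-t/t_1$. If $t_1\le t\le1$, then $P(t)^2\le1/(N^2t)\le1/4$. Thus $h(t)\ge t\min\{3/4,t/t_1\}$ for $0\le t\le1$.

For $-\varepsilon\le t<0$, we have $|t|N^2\le5$, and therefore
$$1+|t|/t_1\le P(t)\le\exp(|t|N^2\pi^2/24)\le8.$$
In particular, $h(t)\ge2t^2/t_1$ there. The claims follow, because every eigenvalue has modulus at least $m$, and $mw^2/160\le1/8$. □

**Theorem 5.1** *There are absolute constants $c,C>0$ such that, for all $w\ge2$, $\kappa\ge1$ and $2\le s\le\infty$,*
$$c\min\left\{1,\frac{w^4}{\kappa^2}\right\}\le\theta_{1,w}(\kappa)\le C\min\left\{1,\frac{w^4}{\kappa^2}\right\},$$
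$$c\min\left\{1,\frac{w^2}{\kappa}\right\}\le\theta_{s,w}(\kappa)\le C\min\left\{1,\frac{w^2}{\kappa}\right\}.$$

*Proof* The upper bounds follow from Proposition 4.1. For the lower bounds, Proposition 5.1 covers $2\le w\le6$, and Lemma 5.2 covers $\varepsilon\ge20/w^2$. So we may assume the hypotheses of Lemma 5.3.

Let $u\ne0$ satisfy $Q(u)\le0$. Since $Q(P(T)u)=Q(u)-u^Th(T)u$, we have
$$\rho(P(T)u)\le-\frac{u^Th(T)u}{64\|u\|^2}<0.\tag{8}$$

(I) *One pivot.* Take $u=p_{k_1}$. By (1), $P(T)u\in E([k_1-r,k_1+r])$, so this direction belongs to $\mathcal D_{1,w}$. By (8) and Lemma 5.3, its fraction is at least
$$\frac{w^2m^2}{64\cdot160\,\varepsilon}\ge\frac{w^4m^2}{64\cdot160\cdot20}.$$

(II) *Two pivots.* The vector $x=\sum c_ju_j$ of Lemma 5.1 satisfies
$$x^Th(T)x\ge h(-\varepsilon)\ge\frac{w^2\varepsilon m}{160}\|x\|^2.$$
Partition the integers into consecutive intervals of length $N$. Let $W_1,W_2,\dots$ be those containing some $k_j$, from left to right, and put $x^{(i)}=\sum_{k_j\in W_i}c_ju_j$. These vectors have disjoint supports and sum to $x$.

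If $i'\ge i+3$, then all of $W_{i+1}$ lies between the supports of $x^{(i)}$ and $x^{(i')}$. As $h$ has degree $N$, these two vectors are $h(T)$-orthogonal. Grouping the indices $i$ modulo three, and using $h(T)\succeq0$, we obtain
$$x^Th(T)x\le3\sum_i(x^{(i)})^Th(T)x^{(i)}.$$
So some nonzero $u=x^{(i)}\in V$ has $u^Th(T)u\ge w^2\varepsilon m\|u\|^2/480$. By (8), the direction $d=P(T)u$ has fraction at least $w^2m/(64\cdot480)$.

Finally, write $u=u'+u''$. Here $u''$ is a combination of the $p_{k_j}$ with $k_j\in W_i$, and $u'$ is a multiple of the last $p_{k_j}$ before $W_i$, or zero if there is none. Both lie in $V$, so their images under $P(T)$ have nonpositive curvature. By (1), these images belong to the spaces of two intervals of lengths $2r+1$ and $4r+1$.

If the intervals are disjoint, then $d\in\mathcal D_{2,w}$. Otherwise, their union has length at most $6r+1\le w$, and $d\in\mathcal D_{1,w}$. □

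## 6 Changing the Order of the Pivots

A tridiagonal matrix can also be factorized after a symmetric permutation [11]. If the indices in $S$ are eliminated before the pivot $J$, the argument of Sect. 3 places the resulting directions in
$$E(S,J)=\{d:\ (Td)_i=0\text{ for }i\in S,\quad d_i=0\text{ for }i\notin S\cup J\}.$$
Define $\theta_w^{\rm free}$ as the infimum, over all Jacobi matrices with a negative eigenvalue, of the best fraction in the spaces $E(S,J)$ with $S\cap J=\emptyset$ and $|J|\le w$. Singular matrices are allowed.

**Lemma 6.1** *Let $\sigma,\tau>0$ and $T_S\succeq\tau I$. Suppose that $x\ne0$ is supported on $S\cup J$, with $\rho(x)\le-\sigma$. Then some nonzero $d\in E(S,J)$ satisfies $\rho(d)\le-\sigma\tau/(\sigma+\tau)$.*

*Proof* Let $y$ be supported on $S$, with $y_S=T_S^{-1}(Tx)_S$. Then $d=x-y\in E(S,J)$ and $y^TTd=0$. Hence
$$Q(d)=Q(x)-Q(y)\le-\sigma\|x\|^2-\tau\|y\|^2\le-\frac{\sigma\tau}{\sigma+\tau}(\|x\|+\|y\|)^2.$$
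Thus $d\ne0$, and the claim follows from $\|d\|\le\|x\|+\|y\|$. □

**Theorem 6.1** *For every $w\ge2$,*
$$\max\left\{3-2\sqrt2,\ 1-\frac5w\right\}\le\theta_w^{\rm free}\le1-\frac1{8w}.$$

*Proof* (I) *Lower bound.* Put
$$q=\lfloor w/2\rfloor,\qquad \zeta=\sqrt{\frac3{(q+1)(2q+1)}},\qquad \tau=\frac{(1-\zeta)\varepsilon}{\zeta}.$$
Starting from the left, split off consecutive intervals $I_1,\dots,I_K$, each the shortest one on which $T-\tau I$ is not positive definite. Stop when the remainder is empty or $T-\tau I$ is positive definite on it. We have $K\ge1$. Call the last index of each $I_l$ a *cut*. Deleting all cuts from $T$ leaves a block diagonal matrix whose eigenvalues exceed $\tau$.

By (7), there is a nonzero sequence $\phi_l$, supported on $I_l$, with
$$\mathcal E(\phi_l)\le(\varepsilon+\tau)\|\phi_lv\|^2.$$
Taking absolute values does not increase $\mathcal E$. So we may assume $0\le\phi_l\le1$, with $\phi_l(z_l)=1$ at some index $z_l$. Define two ramps by
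$$(\xi_l(k),\eta_l(k))=\begin{cases}(\phi_l(k),\,0),&k\le z_l,\\(1,\,1-\phi_l(k)),&k\ge z_l.\end{cases}$$
Both equal zero to the left of $I_l$ and one to its right, and $\mathcal E(\xi_l)+\mathcal E(\eta_l)=\mathcal E(\phi_l)$. Set $\xi_l=\eta_l\equiv1$ for $l\le0$, and $\xi_l=\eta_l\equiv0$ for $l>K$. For each integer $a$, let
$$\chi_a=\frac1q\sum_{i=1}^q(\xi_{a+i}-\eta_{a+q+i}).$$
This sequence vanishes on $I_l$ unless $a<l\le a+2q$. Its support thus contains at most $w$ cuts.

The ramp $\xi_l$ changes from $k$ to $k+1$ only if $k+1\in I_l$, and $\eta_l$ only if $k\in I_l$. Hence no two ramps in $\chi_a$ change at the same place, and
$$\sum_a\mathcal E(\chi_a)=\frac1q\sum_l\mathcal E(\phi_l)\le\frac{\varepsilon+\tau}q\sum_l\|\phi_lv\|^2.$$
Now let $k\in I_l$ and $1\le i\le q$. For both $a=l-i$ and $a=l+i-2q-1$,
$$\chi_a(k)\ge\frac{i-1+\phi_l(k)}q\ge\frac iq\,\phi_l(k).$$
Consequently,
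$$\sum_a\|\chi_av\|^2\ge\frac2{q^2}\sum_{i=1}^qi^2\sum_l\|\phi_lv\|^2=\frac1{q\zeta^2}\sum_l\|\phi_lv\|^2.$$
Comparing the two sums, we find a nonzero $x=\chi_av$ with
$$\rho(x)\le-\varepsilon+\zeta^2(\varepsilon+\tau)=-(1-\zeta)\varepsilon.$$

Let $J$ be the set of cuts in the support of $x$, and $S$ the rest of the support. Lemma 6.1 gives a direction with fraction at least $(1-\zeta)/(1+\zeta)$. The lower bound follows from $\zeta\le\min\{1/\sqrt2,\sqrt6/w\}$.

(II) *Upper bound.* Let $M=\operatorname{tridiag}(-1,2,-1)$ have order $n$, and let $T=M-I/w$. Take a unit vector $d\in E(S,J)$ with $|J|\le w$, and extend it by zeros to all integers. Define $y$ by
$$d^TMd=\sum_i(d_{i+1}-d_i)^2=y/w^2.$$
Then $\|Md\|\le2\sqrt y/w$. Moreover, for each $j$,
$$d_j^2\le\frac12\sum_i|d_{i+1}^2-d_i^2|\le\frac{\sqrt y}w,$$
so that $\sum_{j\in J}d_j^2\le\sqrt y$. Only the indices in $J$ contribute to $Q(d)=\sum_jd_j(Td)_j$. Therefore
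$$1-\frac yw=-wQ(d)=\sum_{j\in J}\left(d_j^2-w\,d_j(Md)_j\right)\le y^{1/2}+2y^{3/4}.$$
If $y\le1/8$, the left side is at least $15/16$ and the right side is below $0.8$. Hence $y>1/8$, and $-wQ(d)<1-1/(8w)$. Since $\lambda_{\min}(T)\to-1/w$ as $n\to\infty$, the upper bound follows. □

**Observation 6.1** The order constructed in (I) depends on $\varepsilon$. Unlike Observation 5.1, Theorem 6.1 therefore does not provide a parameter-free rule that works in one pass.

## 7 Conclusions

We have determined how much negative curvature can be guaranteed by unshifted factorizations of the Lanczos matrix of the kind used in [1]. With planar pivots in the CG order, no scaling or selection of a single pivot improves on the order $\kappa^{-2}$. Combining nonpositive curvature directions from two pivots gives the order $\kappa^{-1}$ at the cost of a few vectors, and combining more does not improve it. Pivots of order $w$ replace $\kappa$ by $\kappa/w^2$ in both bounds, while a free elimination order removes the dependence on $\kappa$.

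The constants have not been optimized, and we report no numerical experiments. The exact value of $\theta_2^{\rm free}$ and the finite precision behavior of the rule in Observation 5.1 remain open.
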